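# AN ELEMENTARY PROOF OF FINITE-SAMPLE EFFICIENCY FOR STABILITY-BASED HALTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability-Based Halting (SBH) ends the inspection of a video once a calibrated bound predicts that the current answer will survive further evidence. Its main theorem (Anonymous, 2026, Theorem 2) controls both premature stopping and excess computation. The original proof develops two matrix concentration bounds from the Golden–Thompson inequality. We give a short, self-contained proof that avoids this inequality. The Gram matrix is controlled by the scalar differential inequality $\varphi''\le-\varphi'$, and the residual vector by the convexity of $\cosh\sqrt{t}$. Every constant and degenerate case of the theorem is retained, and the factor $r+1$ in its confidence logarithm can be lowered to $2$.

## 1 INTRODUCTION

A rule that stops watching a long video should rarely commit too soon, and it should not wait much longer than necessary. SBH, introduced by Anonymous (2026), fits a linear predictor of answer stability and calibrates it across videos. We call that paper *the source*. Its main theorem gives finite-sample guarantees for both requirements.

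Most of the proof concerns the least-squares fit. The theorem's sample-size condition uses the full relative-entropy exponent of the matrix Chernoff bound, and its error radius uses the full Bennett function. Substituting cruder tail bounds would therefore weaken the statement. The source reaches both exponents through the Golden–Thompson inequality, which it cites without proof. Can they be reached directly?

They can. Each exponent follows from a deterministic inequality describing the effect of one more training video, and each inequality takes a few lines to prove. The resulting argument has three features:

- **The Gram estimate needs only calculus.** Differentiating one trace twice replaces Golden–Thompson and the semidefinite bounds on matrix moment generating functions.
- **The residual estimate needs no matrices.** A two-point convexity inequality replaces the self-adjoint dilation and its matrix power series.
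- **The theorem is proved in full.** Appendix A uses two lemmas and imports no concentration, regression or conformal result.

## 2 RELATED WORK

**Calibrated stopping and regression.** SBH builds on consistency-calibrated early exit (Schuster et al., 2021) and split conformal prediction (Lei et al., 2018). Our coverage proof is the standard count of unusually large scores, in the style of Barber et al. (2021). Separating least-squares error into a Gram matrix and a residual vector is also standard (Hsu et al., 2014). The passage from prediction error to stopping cost is due to the source. We keep these steps, in condensed form, and replace the concentration argument beneath them.

**Matrix concentration.** Ahlswede & Winter (2002) obtain the relative-entropy tail bound from Golden–Thompson, and Tropp (2012) extends it using Lieb's concavity theorem. Our Eq. (10) is familiar from matrix multiplicative weights, where it is also deduced from Golden–Thompson (Tsuda et al., 2005; Arora & Kale, 2007). Mackey et al. (2014) use differential inequalities for the trace exponential, and Tropp (2015) uses elementary moment estimates, but their stated bounds do not have the exponent needed here. The Hessian estimate that we reprove is known (Carmon et al., 2019, Lemma 2, building on Nesterov, 2007; Klartag & Lehec, 2024, Corollary 56). We combine it with $X^2\preceq X$ and integrate, much as in self-concordant analysis (Bach, 2010), and this loses nothing in the exponent. We have not seen that derivation in print, although it may be folklore.

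**Vector concentration.** The potential $\cosh\|\cdot\|$ and the Bennett bound with prefactor $2$ come from Pinelis (1994, Theorems 3.2 and 3.4), who treats 2-smooth Banach spaces by smoothing the norm and differentiating twice. Kallenberg & Sztencel (1991) and Juškevičius & Šileikis (2026) give related Euclidean results. We obtain Pinelis's one-step estimate from the classical comparison of the Euclidean and hyperbolic laws of cosines.

## 3 PRELIMINARY STUDY

How much of Golden–Thompson, $\operatorname{tr}e^{A+Y}\le\operatorname{tr}(e^Ae^Y)$, does the original proof use? It enters in two places.

**The Gram bound uses only a linear consequence.** After rescaling, the source takes $Y=-\theta X$ with $0\preceq X\preceq I$ and bounds $e^Y$ by its chord $I-(1-e^{-\theta})X$. For $\varphi(\theta)=\operatorname{tr}e^{A-\theta X}$, the two steps together say
$$\varphi(\theta)\le\varphi(0)+(1-e^{-\theta})\varphi'(0).$$
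The right side solves $y''=-y'$ with the same initial data as $\varphi$. It is therefore enough to check $\varphi''\le-\varphi'$.

**The residual bound uses only lengths.** The source embeds a centered vector $g\in\mathbb R^r$ in a matrix of order $r+1$, then bounds the matrix variance by $\mathbb E\|g\|^2I$. This discards the directional information, which suggests working with a function of the norm from the start.

## 4 METHOD

### 4.1 Overview

We recall the source's model and state its two guarantees. Throughout, $\operatorname{clip}$ is projection onto $[-1,1]$, $[u]_+=\max\{u,0\}$, and $\max\varnothing=-\infty$. We also write
$$h(u)=(1+u)\log(1+u)-u\quad(u\ge0),\qquad \operatorname{kl}(v\|p)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p}.$$

### 4.2 Videos, margins and costs

A video $V$ carries finitely many questions. Each question has a finite horizon $T\ge1$ and a reference distribution $p_H$ on candidate answers, with winner $a_H$. The steps $1\le t<T$ are its *eligible states*. Each has a current answer $a_t$, a feature vector $x_t\in\mathbb R^5$, and a retained margin
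$$\gamma_t=p_H(a_t)-\max_{c\ne a_t}p_H(c)\in[-1,1].$$
Thus $\gamma_t>0$ implies $a_t=a_H$. Features are bounded and have first coordinate $1$; their construction plays no role. The cost $C(t)$ of running through step $t$ is finite, nondecreasing in $t$, and part of the video's data.

Let $P$ be the law of a video. Let $P_+$, with expectation $\mathbb E_+$, be $P$ conditioned on having an eligible state, an event assumed to have positive probability. Draw $N\ge1$ training videos from $P_+$, and $n$ calibration videos and one test video from $P$, all independently. A test question is drawn from a prespecified distribution on the test video's questions. A video without questions contributes zero cost.

### 4.3 The linear predictor

The bracket $\langle\cdot\rangle_V$ averages over the eligible states of each question, and then over the questions of $V$ that have such states. Let $\widehat\beta$ be the minimum-norm minimizer of $\sum_{i=1}^N\langle(\gamma-\beta^\top x)^2\rangle_{V_i}$, summed over training videos. The implemented predictor $\widehat\gamma$ is determined by the training data. It satisfies $|\widehat\gamma(x)-\operatorname{clip}(\widehat\beta^\top x)|\le\zeta$ on the support of the eligible features, for a deterministic $\zeta\ge0$.

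Write $\Sigma=\mathbb E_+\langle xx^\top\rangle_V=UHU^\top$, where $U$ has $r=\operatorname{rank}\Sigma\ge1$ orthonormal columns and $H$ is positive definite. Define
$$\beta_\star=\Sigma^\dagger\,\mathbb E_+\langle x\gamma\rangle_V,\qquad f_\star(x)=\operatorname{clip}(\beta_\star^\top x),\qquad z=H^{-1/2}U^\top x,\tag{1}$$
$$G_V=\langle zz^\top\rangle_V,\qquad g_V=\langle z(\gamma-\beta_\star^\top x)\rangle_V,\qquad \nu=\mathbb E_+\|g_V\|^2.\tag{2}$$
Let $\kappa,\Lambda,B$ be any constants such that, almost surely, $\|z\|^2\le\kappa$ at all eligible states, $G_V\preceq\Lambda I$, and $\|g_V\|\le B$. States within a video may be arbitrarily dependent.

### 4.4 Calibrated stopping

Fix $\alpha\in(0,1)$ and write $\widehat\gamma_t=\widehat\gamma(x_t)$. Let $R_i$ be the maximum of $\widehat\gamma_t-\gamma_t$ over all eligible states of calibration video $i$. With order statistics $R_{(j)}$ and the convention $R_{(n+1)}=+\infty$, SBH sets
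$$k=\lceil(n+1)(1-\alpha)\rceil,\qquad \rho_\alpha=[R_{(k)}]_+,\tag{3}$$
$$L_t=\operatorname{clip}(\widehat\gamma_t-\rho_\alpha),\qquad \tau=\min(\{t<T:L_t>0\}\cup\{T\}).\tag{4}$$

**Theorem 1 (Reference consistency; source, Theorem 1).** *Assume only that the calibration and test videos are exchangeable given the predictor. Conditionally on the predictor, with probability at least $1-\alpha$,*
$$L_t\le\gamma_t\quad\text{at every eligible state of the test video.}\tag{5}$$
*Hence the probability that some question of the test video has $\tau<T$ and $a_\tau\ne a_H$ is at most $\alpha$.*

*Proof sketch.* Among $n+1$ scores, at most $n+1-k$ can strictly exceed $k$ others. Appendix A.1 gives the details.

### 4.5 Stopping efficiency

For the test question, define
$$\begin{aligned}\tau_\star&=\min(\{t<T:\gamma_t>0\}\cup\{T\}),& D&=C(T)-C(\tau_\star),\\ \sigma(s)&=\min(\{t<T:\gamma_t>0,\ f_\star(x_t)>s\}\cup\{T\}),& \Phi(s)&=\mathbb E[C(\sigma(s))-C(\tau_\star)].\end{aligned}\tag{6}$$
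Choose $\omega\in(0,1)$, numbers $\delta_G,\delta_g>0$ with $\delta_f=\delta_G+\delta_g<1$, and any $\ell\ge\log(2/\delta_g)$. The sample-size condition and error radii are
$$N\operatorname{kl}\Big(\frac{1-\omega}{\Lambda}\,\Big\|\,\frac1\Lambda\Big)\ge\log\frac r{\delta_G},\qquad b_N=\frac\nu B\,h^{-1}\Big(\frac{B^2\ell}{N\nu}\Big),\qquad e_N=\frac{\sqrt\kappa\,b_N}{1-\omega}+\zeta.\tag{7}$$
When $\Lambda=1$, set $\omega=\delta_G=0$ and drop the condition on $N$. When $\nu=0$, set $b_N=0$.

Fix a deterministic $a\in\mathbb R$. Let $R_\star$ be the maximum of $f_\star(x_t)-\gamma_t$ over the eligible states of a video drawn from $P$, and put
$$p_a=\Pr(R_\star\le a),\qquad \bar\delta=1-(1-\delta_f)\Pr(\operatorname{Bin}(n,p_a)\ge k),\qquad s_N=[a+e_N]_++e_N.\tag{8}$$

**Theorem 2 (Finite-sample stopping efficiency).** *Suppose that $k\le n$, that $\bar D=\mathbb ED<\infty$, and that the parameters satisfy Eq. (7). Then the guarantee of Theorem 1 holds, and*
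$$\mathbb E\,[C(\tau)-C(\tau_\star)]_+\le\Phi(s_N)+\bar\delta\big(\bar D-\Phi(s_N)\big).\tag{9}$$
*Moreover, on an event of probability at least $1-\bar\delta$ determined by the training and calibration data, $\rho_\alpha\le[a+e_N]_+$ and the expected excess cost given those data is at most $\Phi(s_N)$.*

The source's Theorem 2 is the case $\ell=\log((r+1)/\delta_g)$.

*Proof sketch.* Two deterministic inequalities (Lemma 1) and Markov's inequality control the averages of $G_V$ and $g_V$ (Lemma 2). The normal equations then give $|\widehat\gamma-f_\star|\le e_N$. If also $k$ calibration videos have $R_\star\le a$, then $\tau\le\sigma(s_N)$. Appendices A.2–A.4 contain the complete proof.

## 5 COMPARISON

Two questions guide the comparison with earlier arguments.

### 5.1 Q1: Is any strength lost?

The choice $\ell=\log((r+1)/\delta_g)$ is allowed because $r\ge1$. With it, Eqs. (7)–(9) give exactly the quantities and the bound in the source's Eqs. (13), (52) and (8). Singular $\Sigma$, numerical error, tied scores and videos without eligible states are all covered. The last sentence of Theorem 2 is the conditional refinement in the source's Appendix D.9.

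Taking $\ell=\log(2/\delta_g)$ instead strictly reduces $s_N$ when $r\ge2$ and $\nu>0$. This cannot increase the right side of Eq. (9), since $\Phi$ is nondecreasing.

**Takeaway (Q1).** The original statement is recovered exactly, and a smaller radius is also available.

### 5.2 Q2: What work is removed?

The source's argument is the only earlier proof of the theorem that we know. It passes through its Lemmas 1–5 and 7 and Proposition 2, some of which also contain side results that are not needed here. One could shorten it on the page by citing known tail bounds, but their proofs would then carry the difficulty. Table 1 compares both routes with ours.

Table 1: **What each route requires.**

| | Source | Citing known tail bounds | This paper |
|---|---|---|---|
| Gram matrix | Matrix moment generating function and trace recursion | Matrix Chernoff bound | $\varphi''\le-\varphi'$ |
| Residual vector | Dilation, matrix variance, matrix series and trace recursion | Pinelis's inequality | Convexity of $\cosh\sqrt t$ |
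| Work done elsewhere | Golden–Thompson | Both tail bounds, and Golden–Thompson or Lieb's theorem | None |

The usual proof of Golden–Thompson combines a trace inequality for powers of matrix products with the Lie product formula. Lemma 1 needs neither. Its matrix tools are diagonalization and the derivative of the exponential.

**Takeaway (Q2).** The concentration step becomes a short direct calculation, and the substantial theorem on which it rested is no longer needed.

## 6 CONCLUSION

The efficiency theorem for SBH follows from two elementary inequalities, the normal equations and a count of calibration videos. After whitening, the Gram matrices have mean $I$ and the residual vectors have mean zero. Each training video therefore multiplies the expected potential by at most a scalar, and the ordinary Chernoff argument gives the exact exponents.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

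# Appendix

## A PROOFS

### A.1 Proof of Theorem 1

Condition on the predictor, and let $R_{n+1}$ be the score of the test video. Call an index $i\le n+1$ *high* if at least $k$ of the scores are strictly below $R_i$. In any increasing arrangement of the scores, the first $k$ are not high. So at most $n+1-k\le\alpha(n+1)$ indices are high, and by exchangeability the test index is high with probability at most $\alpha$.

If it is not high, then $R_{n+1}\le R_{(k)}\le\rho_\alpha$. Thus $\widehat\gamma_t-\rho_\alpha\le\gamma_t$ at every eligible test state. Clipping is monotone and fixes $\gamma_t$, which gives Eq. (5). On this event every early stop has $\gamma_\tau\ge L_\tau>0$, so $a_\tau=a_H$. ∎

### A.2 Two deterministic inequalities

**Lemma 1 (One-step bounds).** *(a) For real symmetric matrices $A$ and $X$ with $0\preceq X\preceq I$, and for $\theta\ge0$,*
$$\operatorname{tr}e^{A-\theta X}\le\operatorname{tr}e^A-(1-e^{-\theta})\operatorname{tr}(Xe^A).\tag{10}$$
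*(b) For $v,y\in\mathbb R^r$ and a unit vector $u$ with $v=\|v\|u$,*
$$\cosh\|v+y\|\le\big(e^{\|y\|}-\|y\|\big)\cosh\|v\|+(u^\top y)\sinh\|v\|.\tag{11}$$

*Proof.* (a) Put $M=A-\theta X$ and $\varphi(\theta)=\operatorname{tr}e^M$. Integrating the derivative of $t\mapsto e^{tK}e^{(1-t)M}$ gives $e^K-e^M=\int_0^1e^{tK}(K-M)e^{(1-t)M}\,dt$ for any matrix $K$. Hence
$$\frac{d}{d\theta}e^M=-\int_0^1e^{tM}Xe^{(1-t)M}\,dt,\qquad \varphi'(\theta)=-\operatorname{tr}(Xe^M).$$
Differentiate again, and evaluate the trace in an orthonormal eigenbasis of $M$, with eigenvalues $\mu_i$:
$$\varphi''=\sum_{i,j}X_{ij}^2\int_0^1e^{t\mu_i+(1-t)\mu_j}\,dt\le\sum_{i,j}X_{ij}^2\,\frac{e^{\mu_i}+e^{\mu_j}}2=\operatorname{tr}(X^2e^M)\le\operatorname{tr}(Xe^M)=-\varphi'.$$
The first inequality is convexity of the scalar exponential, and the second uses $X^2\preceq X$. So $e^\theta\varphi'(\theta)$ is nonincreasing, and $\varphi'(\theta)\le e^{-\theta}\varphi'(0)$. Integrating gives Eq. (10).

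(b) Write $\xi=\|v\|$, $\eta=\|y\|$, and $u^\top y=c\eta$ with $|c|\le1$. Then
$$\|v+y\|^2=\tfrac{1+c}2(\xi+\eta)^2+\tfrac{1-c}2(\xi-\eta)^2.$$
The function $\cosh\sqrt t=\sum_{j\ge0}t^j/(2j)!$ is convex on $[0,\infty)$, so
$$\cosh\|v+y\|\le\tfrac{1+c}2\cosh(\xi+\eta)+\tfrac{1-c}2\cosh(\xi-\eta)=\cosh\xi\cosh\eta+c\sinh\xi\sinh\eta.$$
Since $c\sinh\xi\le\cosh\xi$ and $\sinh\eta\ge\eta$, the last term is at most $c\eta\sinh\xi+(\sinh\eta-\eta)\cosh\xi$. This gives Eq. (11). ∎

### A.3 The two sample averages

**Lemma 2 (Tail bounds).** *Let $(G_i,g_i)$, $1\le i\le N$, be independent copies of a matrix–vector pair $(G,g)$ with*
$$0\preceq G\preceq\Lambda I_r,\qquad \mathbb EG=I_r,\qquad \|g\|\le B,\qquad \mathbb Eg=0,\qquad \mathbb E\|g\|^2=\nu.$$
*Under Eq. (7), the averages $\bar G$ and $\bar g$ satisfy*
$$\Pr\big(\lambda_{\min}(\bar G)<1-\omega\big)\le\delta_G,\qquad \Pr\big(\|\bar g\|>b_N\big)\le\delta_g.$$

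*Proof.* Suppose that $F\ge0$ and $\mathbb EF(S+Y)\le mF(S)$ for every fixed $S$. For independent copies $Y_i$ of $Y$ and any $c>0$, induction and Markov's inequality give
$$\Pr\big(F(Y_1+\dots+Y_N)\ge c\big)\le F(0)\,m^N/c.\tag{12}$$

*Gram matrix.* If $\Lambda=1$, then $I-G\succeq0$ has mean zero, so $G=I$ almost surely. Otherwise put $p=1/\Lambda$ and $v=(1-\omega)p$, and let $\theta>0$. By Eq. (10) with $X=pG$, we may take
$$F(S)=\operatorname{tr}e^S,\qquad Y=-\theta pG,\qquad m=1-p+pe^{-\theta}.$$
If $\lambda_{\min}(\bar G)<1-\omega$, then $F(\sum_iY_i)\ge e^{-\theta Nv}$. Choose $e^\theta=\frac{p(1-v)}{v(1-p)}>1$, so that $m=\frac{1-p}{1-v}$. Equation (12) bounds the probability by
$$r\,(e^{\theta v}m)^N=r\,e^{-N\operatorname{kl}(v\|p)}\le\delta_G.$$

*Residual vector.* If $\nu=0$, then $g=0$ almost surely. Otherwise let $\theta>0$. The exponential series gives $e^{\theta t}-\theta t\le1+t^2(e^\theta-1-\theta)$ for $t=\|g\|/B\in[0,1]$. With $y=\theta g/B$, the linear term in Eq. (11) has mean zero. We may therefore take
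$$F(S)=\cosh\|S\|,\qquad Y=\theta g/B,\qquad m=\exp\Big\{\frac\nu{B^2}(e^\theta-1-\theta)\Big\}.$$
If $\|\bar g\|>b_N$, then $F(\sum_iY_i)\ge\frac12e^{\theta Nb_N/B}$. Choose $\theta=\log(1+Bb_N/\nu)$. Equation (12) bounds the probability by
$$2\exp\Big\{-\frac{N\nu}{B^2}\,h\Big(\frac{Bb_N}\nu\Big)\Big\}=2e^{-\ell}\le\delta_g.\qquad∎$$

### A.4 Proof of the main theorem

Given the training data, the calibration and test videos are independent and identically distributed, so Theorem 1 applies. It remains to bound the cost.

**Fit.** Let $\Pi=I-UU^\top=I-\Sigma\Sigma^\dagger$. Then $\mathbb E_+\langle\|\Pi x\|^2\rangle_V=\operatorname{tr}(\Pi\Sigma)=0$. All state weights are positive, so almost surely $x=UH^{1/2}z$ at every eligible state of every sampled video. Equations (1) and (2) give
$$\mathbb E_+G_V=I,\qquad \mathbb E_+g_V=H^{-1/2}U^\top\Pi\,\mathbb E_+\langle x\gamma\rangle_V=0.$$
By Lemma 2, the training event $\mathcal A_f=\{\bar G\succeq(1-\omega)I,\ \|\bar g\|\le b_N\}$ has probability at least $1-\delta_f$.

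Put $w=H^{1/2}U^\top(\widehat\beta-\beta_\star)$, so that $(\widehat\beta-\beta_\star)^\top x=w^\top z$. Multiplying the normal equations $\sum_i\langle x(\gamma-\widehat\beta^\top x)\rangle_{V_i}=0$ by $H^{-1/2}U^\top$ gives $\bar Gw=\bar g$. On $\mathcal A_f$ we thus have $\|w\|\le b_N/(1-\omega)$. Since clipping is 1-Lipschitz, every eligible calibration or test state then satisfies
$$|\widehat\gamma(x)-f_\star(x)|\le\zeta+\|z\|\,\|w\|\le e_N.\tag{13}$$

**Calibrate.** Let $\mathcal A_c$ be the event that at least $k$ calibration videos have $R_\star\le a$. Because $f_\star$ is deterministic, this event is independent of training and has probability $\Pr(\operatorname{Bin}(n,p_a)\ge k)$. Hence $\mathcal A=\mathcal A_f\cap\mathcal A_c$ has probability at least $1-\bar\delta$. On $\mathcal A$, Eq. (13) shows that those $k$ videos have $R_i\le a+e_N$, so
$$\rho_\alpha\le[a+e_N]_+=s_N-e_N.$$

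**Stop.** Write $\sigma=\sigma(s_N)$. On $\mathcal A$, either $\sigma=T$, or
$$\widehat\gamma_\sigma\ge f_\star(x_\sigma)-e_N>s_N-e_N\ge\rho_\alpha.$$
In both cases $\tau\le\sigma$. We always have $\tau_\star\le\sigma\le T$, so $W=C(\sigma)-C(\tau_\star)$ lies in $[0,D]$. As $\tau\le T$, almost surely
$$[C(\tau)-C(\tau_\star)]_+\le W+\mathbf 1_{\mathcal A^c}\,(D-W).\tag{14}$$
The pair $(W,D)$ depends only on the test video and question, so it is independent of the training and calibration data. Its mean is $(\Phi(s_N),\bar D)$. Taking expectations in Eq. (14) proves Eq. (9). Taking conditional expectations given those data proves the final assertion, with the event $\mathcal A$. ∎
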